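# Heralding without a Gap: Low Rank of the Averaged Marginal Certifies a Small Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a projector on $k$ adjacent qudits whose kernel has dimension at most $k$. We prove that the sum of its translates on an open chain of $n\ge k$ sites has at most $k^6$ eigenvalues below $n^{-C}$, where $C$ depends only on $k$ and the qudit dimension. This holds although the spectral gap of such a chain can be arbitrarily small. It follows that any state whose position-averaged $k$-site marginal has weight $\epsilon$ outside $k$ dimensions has weight at most $n^{C+1}\epsilon$ outside $k^6$ dimensions. Marginals of inverse-polynomial precision therefore certify a subspace of bounded dimension for every matrix product state with site-independent $D\times D$ matrices, injective or not, once $k\ge D^2$. We show that $C$ exists but do not compute it.

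---

A tomographic procedure is *heralded* if its error bound follows from the measured data, with no promise about the state. Flammia, Gross, Bartlett and Somma [1] obtained such a procedure for generic matrix product states (MPS); see also [2]. They use marginals on short windows to bound the energy of a parent Hamiltonian, and divide this energy by a lower bound on the spectral gap.

For singular MPS, such as the GHZ and W states, the ground space is degenerate. Ref. [1] proposes to certify first that the state lies in this space, and then to perform tomography inside it. The first step has two requirements. The degeneracy must stay bounded as the chain grows, and the gap must not close too quickly. A gap is known for direct sums of injective tensors [3,4]. We will see, however, that it can be exponentially small already at bond dimension three.

We ask whether the first requirement is enough by itself. Does bounded degeneracy confine all states of inverse-polynomial energy to a space of bounded dimension? For translation-invariant Hamiltonians the answer is yes, provided that this space is allowed to be larger than the ground space.

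Consider $n$ qudits of dimension $d$. Let $h$ be an orthogonal projector on $k$ qudits, let $h_j$ be its copy on sites $j,\dots,j+k-1$, and put
$$H_n=\sum_{j=1}^{n-k+1}h_j,\qquad K_n=\ker H_n .$$

**Theorem 1.** *For all $d,k\ge2$ there is a number $C=C(d,k)$ with the following property. If $\dim\ker h\le k$ and $n\ge k$, then $H_n$ has at most $k^6$ eigenvalues below $n^{-C}$, counted with multiplicity.*

Since $C$ does not depend on $h$, the projector may be chosen from noisy data. Let $\rho$ be an arbitrary state with $k$-site marginals $\rho_j$, and suppose that we have estimates with $\|\rho_j-\sigma_j\|_{\rm tr}\le\epsilon_j$. Average the $\sigma_j$ over $j$, and let $h$ project onto the complement of the $k$ leading eigenvectors of the average. The spectral projector $\Pi$ of $H_n$ for $[0,n^{-C})$ then satisfies
$$\operatorname{rank}\Pi\le k^6,\qquad 1-\operatorname{Tr}\rho\Pi\ \le\ \tau:=n^C\sum_j\big(\operatorname{Tr}h\sigma_j+\epsilon_j\big).\tag{1}$$
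With exact data, this is the inequality stated in the abstract.

Recall that a *uniform* MPS of bond dimension $D$ has amplitudes $\operatorname{Tr}[XA^{s_1}\cdots A^{s_n}]$, where the boundary matrix $X$ and the $A^s$ are arbitrary $D\times D$ matrices. All its $k$-site marginals are supported in one space of dimension at most $D^2$. If the true state is of this kind and $k\ge D^2$, then $\tau\le2n^C\sum_j\epsilon_j$. For fixed $d$ and $k$, polynomially many samples thus suffice, however singular the matrices are.

When $h$ is held fixed, we can also say where the low-energy states are. It is enough to cut the chain in the middle.

**Theorem 2.** *Let $\dim\ker h\le k$. There are $C',\alpha>0$, depending on $h$, such that for all $n\ge2k$ the projector $P$ onto $K_{\lfloor n/2\rfloor}\otimes K_{\lceil n/2\rceil}$ has rank at most $k^6$, and every state $\rho$ satisfies*
$$1-\operatorname{Tr}\rho P\le n^{C'}(\operatorname{Tr}\rho H_n)^{\alpha}.\tag{2}$$

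An MPS description of this space is obtained by running the Quantum 2-SAT Method of [1] on each half.

The physical picture is that of a few domain walls, each of which drifts or diffuses. A forbidden pair of walls costs energy only when its members meet. If they drift to opposite ends of the chain, that energy is tiny, but then each half looks like a ground state. The proof makes this precise for one type of wall at a time. We first introduce a language for polynomial bounds, then reduce both theorems to a statement about tensors, and finally prove that statement.

**Orders of magnitude.** We argue by contradiction, starting from a sequence of increasingly bad counterexamples. Choose a nonprincipal ultrafilter on the index set. Until the end of the proof, numbers, lengths and states are sequences, and a statement is true if it holds on a set of indices in the ultrafilter. Real sequences then form a real closed field. A quantity is called *fixed* if it does not depend on the index.

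Given a scale $t\ge2$, call $x$ *moderate* if $|x|\le t^a$ for some fixed $a$, and *negligible* if $|x|\le t^{-a}$ for every fixed $a$. This device is due to Robinson [5]. A sum of at most $t$ negligible terms is negligible, since its largest term is. We write $x\lesssim y$ if $x\le t^ay$ for a fixed $a$ that is independent of the lengths and positions involved, and $x\approx y$ if also $y\lesssim x$. For vectors, $\phi\simeq\psi$ means that the difference has negligible norm.

Let $\mathbb F\supset\mathbb R$ be a maximal subfield of the ring of moderate real numbers. Roots of monic polynomials with moderate coefficients are moderate, so $\mathbb F$ is real closed. We call the elements of $\mathbb K=\mathbb F[i]$ *constants*. A nonzero constant is moderate and has a moderate inverse.

*Every moderate number differs negligibly from a unique constant.* Suppose that a moderate real $x$ had non-negligible distance from every element of $\mathbb F$. Factoring over $\mathbb K$ shows that no nonzero polynomial over $\mathbb F$ is negligible at $x$. The field $\mathbb F(x)$ would then consist of moderate numbers, contradicting maximality. Uniqueness holds because zero is the only negligible constant.

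Rounding to the nearest constant in this sense preserves sums, products and complex conjugation. By Tarski's transfer principle, linear algebra of fixed size, including spectral and Jordan decompositions, can be carried out within $\mathbb K$.

We represent a state by a linear map $\phi:V^{\otimes n}\to\mathcal E$ with $\rho=\phi^\dagger\phi$. Here $V=\mathbb C^d$, and $\mathcal E$ is a finite-dimensional Hilbert space. States need not be normalized. They carry the Hilbert–Schmidt norm, while other maps carry the operator norm. Tensor factors of the domain can be moved into $\mathcal E$ without changing the norm, which amounts to tracing them out.

For a subspace $U$ on an interval of sites, with projector $\Pi_U$, we say that $\phi$ is *negligible on $U$* if $\phi\Pi_U\simeq0$. In that case $\phi T\simeq0$ for every moderate map $T$ with range in $U$. Identities on the other sites are left implicit.

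Regard $\bigoplus_nV^{\otimes n}$ as the free algebra on $d$ letters. All ideals below are two-sided and graded, and $I_n$ denotes the part of degree $n$. A tensor $A=(A^s)$ defines a homomorphism $x\mapsto A(x)$, and we write $\ker A$ for the ideal spanned by the homogeneous elements that it annihilates.

A moderate state *obeys $I$ locally*, with range $\kappa$, if it is negligible on $I_a$ at every position for all $a\le\kappa$. It *obeys $I$ globally* on an interval of $m$ sites if it is negligible on $I_m$ there.

Call $I$ *rigid* if there is a fixed range with the following property. For each fixed $\eta\in(0,1)$ there is a fixed $n_0$ such that, whenever $n_0\le n\le t$, a state that obeys $I$ locally on $n$ sites obeys it globally on the first $\lfloor\eta n\rfloor$ sites. We refer to moving an arbitrarily small fixed fraction of sites at the right end into $\mathcal E$ as *trimming*. It may be repeated a fixed number of times.

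**Proposition.** *If $A$ is a tensor of fixed size with constant entries, then $\ker A$ is rigid.*

**From the Hamiltonian to a tensor.** We now deduce the theorems from the Proposition. The combinatorial input is Bergman's lemma [6], a relative of the Morse–Hedlund theorem [7]. It concerns a set of words over a finite alphabet that is closed under taking subwords and has at most $k$ words of length $k$. Such a set has at most $k^3$ words of each length $n\ge k$. Moreover, all its words have the form $uw^jv$, with $u,v,w$ taken from a finite set and $w$ nonempty.

Let $\mathcal I$ be the ideal generated by the range of $h$, and let $R$ be the quotient algebra. Then $K_n=\mathcal I_n^\perp$. Consider the words that are not congruent modulo $\mathcal I$ to a combination of lexicographically smaller words of the same length. They form a basis of $R$ that is closed under taking subwords. Hence
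$$\dim K_n=\dim R_n\le k^3\qquad(n\ge k).\tag{3}$$

Now suppose that $h$ has constant entries, and form $R$ over the field $\mathbb K$. For each of the finitely many words $w$ in Bergman's lemma, take the left module $R/R(w-1)$. It is finite dimensional by (3), because the image of $R_a$ in it is contained in the image of $R_{a+|w|}$. Let $A^s$ be the action of the letter $s$ on the direct sum of these modules. If the sum is zero, take $A=0$. Clearly $\mathcal I\subset\ker A$.

Conversely, let $x\in\ker A$ be homogeneous. For each $u$ and $w$ we have $xu=y(w-1)$ with some $y\in R$. Comparing homogeneous components shows that the component of $y$ in degree $\deg(xu)+j|w|$ is $-xuw^j$. Thus $xuw^j=0$ for large $j$, and $x$ annihilates all sufficiently long basis words. For every fixed $a$ there is therefore a fixed $b$ with
$$(\ker A)_a\otimes V^{\otimes b}\subset\mathcal I_{a+b}.\tag{4}$$

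Let $2k\le n\le t$, and let $\phi$ be moderate. We claim that
$$\phi h_j\simeq0\ \text{ for all }j\quad\Longrightarrow\quad\phi(1-P)\simeq0.\tag{5}$$
For fixed $a$, the nonzero eigenvalues of $H_a$ are nonzero constants. Hence $\phi$ is negligible on $\mathcal I_a$ at every position. This proves (5) if $n$ is fixed.

Otherwise $n$ exceeds every fixed number. By (4), $\phi$ obeys $\ker A$ locally on the first $n-b$ sites. By the Proposition, it obeys $\ker A$, and hence $\mathcal I$, globally on the left half. Reflecting the chain gives the same conclusion about $\mathcal I$ on the right half, and (5) follows.

If Theorem 1 were false, then for each index $i$ there would be a pair $(h,n)$ with $k^6+1$ eigenvalues below $n^{-i}$. Take $t=n$, and let $\phi$ be the projector onto $k^6+1$ such eigenvectors. Round $h$ to a constant matrix. The result is an orthogonal projector of the same rank, and it still satisfies $\phi h_j\simeq0$. By (3) and (5), applied to the rounded projector, $\phi(1-P)\simeq0$ for a projector $P$ of rank at most $k^6$. (If $n<2k$, then $n$ is fixed and we use the projector onto $K_n$.) This is impossible, because $\|\phi(1-P)\|^2\ge1$.

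If Theorem 2 were false for some fixed $h$, then for each $i$ there would be a state with $\delta:=1-\operatorname{Tr}\rho P>n^i(\operatorname{Tr}\rho H_n)^{1/i}$. With $t=\max(n,1/\delta)$, its energy is negligible and $\delta$ is not. This contradicts (5).

**Rigidity.** We turn to the proof of the Proposition. A tensor is *injective* if its matrices span the full matrix algebra. We use two standard facts [3,8,9], both of which transfer to $\mathbb K$.

First, after grouping a number of sites that depends only on $D$, every tensor is similar to a block upper triangular one whose diagonal blocks are injective or are $1\times1$ zeros. Rigidity for the grouped sites implies rigidity for the original ones, so we assume this form.

Second, an injective tensor $B$ can be brought by a similarity to satisfy $\sum_sB^sB^{s\dagger}=r^2\mathbb 1$. A different similarity gives $\sum_sB^{s\dagger}B^s=r^2\mathbb 1$, with the same $r>0$.

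*One Block at a Time.* Order the blocks by their distance from the diagonal, as in [10]. The homogeneous elements whose images vanish on an initial segment of this order span an ideal. The resulting chain of ideals ends with $\ker A$. It begins with the ideal of all elements of positive degree, which is rigid because a state obeying it locally is negligible. It suffices to consider consecutive ideals $J\supset I$ and to show that if $J$ is rigid, so is $I$.

Let $\theta(x)$ be the new block of $A(x)$. It takes values in a space $M$ of rectangular matrices, which we equip with the Hilbert–Schmidt norm. Let $B$ and $B'$ be the diagonal blocks in its row and its column. Then $I_n=J_n\cap\ker\theta$, and
$$\theta(uxv)=B(u)\,\theta(x)\,B'(v)\qquad(x\in J).\tag{6}$$
If the new block is off the diagonal, then $B'$ vanishes on $J$, so that $J\cdot J\subset I$.

Two cases are immediate. If $\theta$ vanishes on $J_a$ for every fixed $a$, then obeying $I$ locally is the same as obeying $J$ locally. If $B'=0$, then $J_a\otimes V\subset I_{a+1}$, so a state obeying $I$ locally obeys $J$ locally once its last site is removed. In both cases the rigidity of $J$ gives the claim. We exclude these cases from now on.

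Rescale $A$, and change the bases for the rows and columns of $M$ independently, so that
$$\sum_sB^sB^{s\dagger}=r^2\mathbb 1,\qquad\sum_sB'^{s\dagger}B'^s=\mathbb 1 .$$
Here $r=0$ if $B=0$, and $r=1$ if the new block is diagonal. Put $r_+=\max(1,r)$. The multiplication maps
$$\mathsf L(s\otimes\mu)=B^s\mu,\qquad\mathsf R_a(\mu\otimes y)=\mu B'(y)\quad(\mu\in M,\ y\in V^{\otimes a})$$
satisfy $\mathsf L\mathsf L^\dagger=r^2\mathbb 1$ and $\mathsf R_a\mathsf R_a^\dagger=\mathbb 1$. We abbreviate $\mathsf R=\mathsf R_1$.

Let $\beta_n$ be the norm of $\theta$ restricted to $J_n$. If $\beta_n>0$ and $a\ge2$, then
$$\theta:J_{n+a}\to M\ \text{ has a right inverse of norm }\lesssim\frac1{r_+^{\,a}\,\beta_n}.\tag{7}$$
To see this, choose a unit vector $x\in J_n$ for which some entry of $\theta(x)$ has modulus at least $\beta_n/D$. By injectivity, there are constant $u,v\in V$ for which $\theta(uxv)$ is this entry times any prescribed matrix unit. If $B=0$, then $M$ has one row, and we use $xv$ with $v\in V^{\otimes2}$ instead. This proves the case $a=2$. A right inverse $\sigma$ extends to one more site as $(\sigma\otimes1)\mathsf R^\dagger$ or, if $r>1$, as $r^{-2}(1\otimes\sigma)\mathsf L^\dagger$. The general case follows.

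*Defects.* By (7), we can choose a fixed $\kappa$, at least as large as the range for $J$, such that $\theta$ maps $J_n$ onto $M$ for all $n\ge\kappa$. Let $\iota:M\to J_\kappa$ be a constant right inverse, so that $J_\kappa=I_\kappa\oplus\iota(M)$. We think of $\iota(\mu)$ as a defect with internal state $\mu$.

Let $\phi$ obey $I$ locally. Its range is fixed, and large enough to cover the finitely many short intervals used below. Let $\phi_j$ be $\phi$ composed with $\iota$ on sites $j,\dots,j+\kappa-1$. If all $\phi_j$ are negligible, then $\phi$ obeys $J$ locally.

By (6), the map $1\otimes\iota-(\iota\otimes1)\mathsf R^\dagger\mathsf L$ has its range in $I_{\kappa+1}$. For $r>0$, so does $\iota\otimes1-r^{-2}(1\otimes\iota)\mathsf L^\dagger\mathsf R$. A defect can therefore be moved by one site:
$$\phi_{j+1}\simeq\phi_j\,\mathsf R^\dagger\mathsf L,\qquad\quad\phi_j\simeq\phi_{j+1}\,r^{-2}\mathsf L^\dagger\mathsf R\quad(r>0).\tag{8}$$
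The two moves have norms at most $r$ and $1/r$. Iterating the first shows that
$$\text{if }\phi_1\simeq0\text{ and }r_+^{\,n}\text{ is moderate, then }\phi_j\simeq0\text{ for all }j.\tag{9}$$

*The Growth Rate.* We next show that there is a constant $\lambda>0$ with
$$\beta_n\approx\lambda^n\qquad(\kappa\le n\le t).\tag{10}$$
Let $\mathbb E=\sum_sA^s\otimes\bar A^s$ be the transfer matrix. For $n\ge D^2$, the entries of $\mathbb E^n$ are exponential polynomials $\sum_zp_z(n)z^n$ with constant bases and coefficients. The nonzero eigenvalues of $\mathbb E$ generate a finitely generated abelian group. Let $e$ be the order of its torsion subgroup, and restrict attention to $n=e\nu$. As functions of $\nu$, our exponential polynomials then have bases in a torsion-free group. Such functions form an integral domain.

For a nonzero function $G$ of this kind, let $\varrho(G)$ be the largest modulus of a base that occurs. The parts of largest modulus multiply, so $\varrho(GG')=\varrho(G)\varrho(G')$. Always $|G(\nu)|\lesssim\varrho(G)^\nu$. The reverse bound holds on a set of $\nu$ whose gaps have fixed size. Indeed, a suitable polynomial in the shift operator, with constant coefficients, maps $G$ to $z^\nu$ for a base $z$ of largest modulus.

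The space $J_n$ is the common kernel of the entries of the earlier blocks, viewed as linear functionals on $V^{\otimes n}$. Inner products among these functionals and the entry $\theta_{11}$ are constant linear combinations of entries of $\mathbb E^n$. Choose a maximal subfamily of the earlier entries whose Gram determinant $G_0(\nu)$ is not identically zero. Let $G_1(\nu)$ be the Gram determinant after $\theta_{11}$ is added.

Wherever $G_0\ne0$, the subfamily spans all earlier entries. The norm $b_n$ of $\theta_{11}$ on $J_n$ is its distance from their span, so $b_n^2=G_1/G_0$. Since $b_n>0$ for $n\ge\kappa$, the function $G_1$ is nonzero. Apply the reverse bound to the product $G_0G_1$. On a set with gaps of fixed size, both factors are then of their maximal order, and $b_n\approx\lambda^n$ with $\lambda^{2e}=\varrho(G_1)/\varrho(G_0)$.

Finally, (7) gives $\beta_n\lesssim b_{n+a}\le\beta_{n+a}$ for $a\ge2$. This extends the estimate to all $n$ and proves (10). It also follows from (7) that $r_+^{\,n}\lesssim\lambda^n$.

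*A Defect at the Left End.* The central step says that a defect at the first position forces the phase $B'$ on the sites to its right. After trimming to $a+\kappa$ sites,
$$\phi_1\ \text{ is negligible on }\ \ker\mathsf R_a .\tag{11}$$

Suppose first that $r\ge1$. The second move in (8) is a contraction, so we may apply it $a$ times with negligible total error. The product of these moves is
$$\mu\otimes y\ \longmapsto\ r^{-2a}\sum_{|u|=a}u\otimes B(u)^\dagger\mu B'(y).$$
It vanishes on $\ker\mathsf R_a$, which proves (11).

Together with the two cases that close the proof below, this settles every step with $r\ge1$. In particular, the kernel of an injective tensor is rigid, since its chain of ideals consists of one step with $r=1$. In treating $r<1$ we may therefore use that $\ker B'$ is rigid, say with range $\kappa'$.

Let $r<1$, so that the new block is off the diagonal. Regard $\phi_1$ as a state on the sites after the defect, with $M$ moved into $\mathcal E$. It obeys $I$ locally. A second defect placed next to the first is negligible, because $J\cdot J\subset I$. By (9), a second defect is negligible everywhere. Thus $\phi_1$ obeys $J$ locally, and hence globally after trimming to some number $m$ of sites.

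Consequently $\phi_1\simeq f:=\phi_1(1-\Pi_{J_m})$. The state $f$ vanishes on $(\ker A)_m\subset J_m$, so $f(x)$ is a linear function of $A(x)$.

Let $O_j$ project onto $(\ker B')_{\kappa'}$ on the window starting at the $j$th of these $m$ sites, and consider the profile $v(j)=\|fO_j\|^2$. It is moderate everywhere. It is also negligible on an initial segment of any prescribed fixed length, if the range for $\phi$ is large enough, because
$$\iota(M)\otimes V^{\otimes(j-1)}\otimes(\ker B')_{\kappa'}\subset I$$
by (6).

Since $f$ factors through $A$, the profile has the form $v(j)=\Lambda(\mathbb E^{\,j-1}W\,\mathbb E^{\,m-j-\kappa'+1})$ for a matrix $W$ and a linear functional $\Lambda$. In the region where both exponents are at least $D^2$, we can write $v=\sum_zv_z$. Here $z$ runs over ratios of nonzero eigenvalues of $\mathbb E$, and $v_z(j)$ is $z^j$ times a polynomial of degree less than $2D^2$. These polynomials are recovered from a fixed number $g$ of consecutive values of $v$ by inverting a constant confluent Vandermonde matrix. Throughout the region, therefore,
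$$|v_z(j)|\lesssim|z|^{\,j-i}\max_{0\le l<g}v(i+l).$$

If $|z|^m$ is moderate, take $i$ at the left end of the region, where $v$ is negligible. If not, take $i$ at the right end, so that $|z|^{j-i}$ is negligible for $j\le\eta m$ and any fixed $\eta<1$. In both cases $v_z(j)$ is negligible for these $j$. After another trimming, $\phi_1$ thus obeys $\ker B'$ locally.

It remains to include the defect itself. For each row index $c$ of $M$, define a state with one extra site by
$$\chi_c(x\otimes y)=\phi_1\big(|c\rangle\langle1|\,B'(x)\otimes y\big),\qquad x\in V.$$
It obeys $\ker B'$ locally. For windows that avoid the extra site we have just shown this, and for windows that contain it this follows from (6). By rigidity, $\chi_c$ obeys $\ker B'$ globally after trimming.

Choose constant linear maps $\gamma_c:M\to V$ with $B'(\gamma_c\mu)=|1\rangle\langle c|\mu$. Then $\phi_1=\sum_c\chi_c(\gamma_c\otimes1)$, and $\gamma_c\otimes1$ maps $\ker\mathsf R_a$ into $(\ker B')_{a+1}$. This proves (11).

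*Slow Growth.* Suppose that $\lambda^n$ is moderate. Trim so that (11) holds, and call the new length $n$ again. Define
$$\xi=\phi_1\mathsf R_{n-\kappa}^\dagger,\qquad\psi=\phi-\xi\,\theta\,\Pi_{J_n}.$$
The subtracted term is moderate by (10), and it vanishes on $I_n$. Hence $\psi$ obeys $I$ locally and agrees with $\phi$ on $I_n$. By (6) and (11),
$$\psi_1=\phi_1\big(1-\mathsf R_{n-\kappa}^\dagger\mathsf R_{n-\kappa}\big)\simeq0 .$$
Since $r_+^{\,n}\lesssim\lambda^n$, (9) shows that all $\psi_j$ are negligible. So $\psi$ obeys $J$ locally, and hence globally after trimming. As $I\subset J$, it follows that $\phi$ obeys $I$ globally after trimming.

*Fast Growth.* Suppose that $\lambda^n$ is not moderate. For a fixed $N$, let $\ell$ be the least integer, above a sufficiently large fixed threshold, with $\lambda^\ell\ge t^N$. Every fixed power of $\lambda^\ell$ is moderate, so $\ell/n$ is smaller than every fixed positive number.

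The previous case applies to each interval of $2\ell$ sites. It shows that $\phi$ is negligible on $I_\ell$ at every position $j\le n-2\ell$. By (7) and (10), $\theta:J_\ell\to M$ has a right inverse $\sigma$ of norm $\lesssim t^{-N}$. The moderate map $\iota\otimes1-\sigma\mathsf R_{\ell-\kappa}$ has its range in $I_\ell$. Therefore
$$\phi_j\simeq\phi\,\sigma\,\mathsf R_{\ell-\kappa},\qquad\|\phi_j\|\lesssim t^{-N},$$
with an implied exponent that does not depend on $N$.

Since $N$ was arbitrary, all defects are negligible after trimming. Then $\phi$ obeys $J$ locally, and the rigidity of $J$ completes the step. This proves the Proposition, and with it both theorems. $\square$

**Limiting examples.** The following chains show which features of the theorems are unavoidable.

*The Subspace Must Be Enlarged.* We use a variant of the product vacuum models of [11]. Take the letters $0,x,y$ and a number $0<q<1$. On neighboring sites, penalize
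$$|xx\rangle,\ \ |xy\rangle,\ \ |yx\rangle,\ \ |yy\rangle,\ \ |0x\rangle-q|x0\rangle,\ \ |y0\rangle-q|0y\rangle .$$
Any two particles can be moved together. The only ground states are therefore the vacuum $\Omega$ and the states $X\propto\sum_iq^i|x_i\rangle$ and $Y\propto\sum_jq^{n-j}|y_j\rangle$. These are the uniform MPS with $A^0=\operatorname{diag}(1,q^{-1},q)$, $A^x=|1\rangle\langle2|$ and $A^y=|1\rangle\langle3|$. The theorems apply with $k=3$ and $\ker h=K_3$, which changes energies only by bounded factors.

The state $Z\propto\sum_{i<j}q^{\,i+n-j}|x_iy_j\rangle$ is orthogonal to the ground space. It violates only the term $|xy\rangle$, and has energy $O(nq^{2n})$.

Now compare $(X+Y)/\sqrt2$ with $(\Omega+Z)/\sqrt2$. Up to exponentially small errors, they are two Bell states shared between the ends of the chain, so their local marginals agree. The first lies in the ground space, and the second has weight $1/2$ there. No analysis of local marginals of inverse-polynomial precision can therefore certify the ground space itself. Moreover, $Z$ has weight at least of order $q^n$ outside the range of $P$, so $\alpha\le1/2$ in (2) for this chain.

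*The Gap Obeys No Bound.* Add two letters $a$ and $b$. Penalize $|sa\rangle$ and $|bs\rangle$ for all letters $s$, the four two-particle words above, and
$$|0x\rangle-e^{i\vartheta}|x0\rangle,\quad|0y\rangle-e^{-i\vartheta}|y0\rangle,\quad|ax\rangle-|ay\rangle,\quad|xb\rangle-|yb\rangle .$$
The degeneracy is at most $12$, so the theorems apply with $k=12$.

Consider the invariant sector with $a$ first, $b$ last, and one particle between them. The amplitudes $e^{\mp i(j-2)\vartheta}$ for $x$ and $y$ at site $j$ give the only solution of all constraints but the last. Its energy is $\sin^2((n-3)\vartheta)/(n-2)$. If $\vartheta/\pi$ is irrational, the sector has no ground state. If it is also sufficiently well approximated by rationals, the gap falls below any prescribed positive sequence for infinitely many $n$. Piontkovski [12] used a similar mechanism to relate algebras of linear growth to zeros of linear recurrences.

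*The Hypotheses and the Exponent.* The condition $\dim\ker h\le k$ is sharp. The symmetric subspace of $k$ qubits has dimension $k+1$ and leads to $n+1$ ground states.

The averaging over positions is also needed. Independent random bits, each repeated $k$ times, have $k$-site marginals of rank at most four and a global rank of $2^{n/k}$.

Finally, $C(2,k)\ge2k-2$. Let $\ker h$ be spanned by the vacuum and the one-particle states whose amplitudes are polynomials of degree at most $k-2$. In the one-particle sector, the energy is then proportional to the squared norm of the $(k-1)$th difference of the amplitude. Amplitudes that are polynomials in $j/n$ of degree at most $k^6$ give $k^6+1$ states of energy $O(n^{2-2k})$.

**Generalizations and Outlook.** Adding positive terms can only raise eigenvalues, so Theorem 1 also holds on rings and with arbitrary positive boundary terms.

It also gives a dichotomy for any translation-invariant chain with a positive semidefinite interaction of finite range. Either the open chain has at least $n+1$ states of zero energy for every $n$, or it has only boundedly many eigenvalues below an inverse polynomial in $n$. Indeed, if $\dim K_m\le m$ for one $m$, the projector onto $K_m^\perp$ is bounded by a multiple of $H_m$, and we apply the theorem to that projector.

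For a pure state, we may apply (1) to every initial segment of at least $k$ sites. The Schmidt weight beyond the first $k^6$ coefficients is then at most $\tau$ across each of these cuts. When $n\tau$ is small, the truncation bound of [13] shows that the state is close to an MPS of bond dimension $\max(k^6,d^k)$. The averaged marginal thus heralds the MPS ansatz itself.

Three points remain open. First, the compactness argument gives no numerical value for $C$, which an experiment would need. Second, we have an efficient description of the subspace in Theorem 2, but not of the one in Theorem 1. Third, we have not addressed tomography inside the certified subspace, which in general requires measurements beyond short windows, as the GHZ family shows.

**References**

[1] S. T. Flammia, D. Gross, S. D. Bartlett and R. Somma, *Heralded Polynomial-Time Quantum State Tomography*, arXiv:1002.3839.

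[2] M. Cramer et al., Nat. Commun. **1**, 149 (2010).

[3] M. Fannes, B. Nachtergaele and R. F. Werner, Commun. Math. Phys. **144**, 443 (1992).

[4] B. Nachtergaele, Commun. Math. Phys. **175**, 565 (1996).

[5] A. H. Lightstone and A. Robinson, *Nonarchimedean Fields and Asymptotic Expansions* (North-Holland, 1975).

[6] G. R. Krause and T. H. Lenagan, *Growth of Algebras and Gelfand–Kirillov Dimension*, revised ed. (AMS, 2000), Lemma 2.4 and its proof.

[7] M. Morse and G. A. Hedlund, Amer. J. Math. **60**, 815 (1938).

[8] D. Pérez-García, F. Verstraete, M. M. Wolf and J. I. Cirac, Quantum Inf. Comput. **7**, 401 (2007).

[9] M. Sanz, D. Pérez-García, M. M. Wolf and J. I. Cirac, IEEE Trans. Inf. Theory **56**, 4668 (2010).

[10] M. Florido-Llinàs, Á. M. Alhambra, D. Pérez-García and J. I. Cirac, arXiv:2512.11968.

[11] S. Bachmann and B. Nachtergaele, Commun. Math. Phys. **329**, 509 (2014).

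[12] D. Piontkovski, Adv. Math. **343**, 141 (2019).

[13] F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).

[14] J. Garre-Rubio, A. Turzillo and A. Molnár, arXiv:2501.17109.

[15] A. Molnár, E. Kökcü, N. Schuch and B. N. Bakalov, arXiv:2608.20849.

[16] T. Matsui, Infin. Dimens. Anal. Quantum Probab. Relat. Top. **1**, 647 (1998).

[17] Y. Ogata, Commun. Math. Phys. **348**, 847 and 897 (2016).

[18] S. Bravyi and D. Gosset, J. Math. Phys. **56**, 061902 (2015).

[19] M. Lemm and E. Mozgunov, arXiv:1801.08915.

[20] M. Á. Rozmán, A. Molnár and N. Schuch, arXiv:2607.19078.

[21] W. Yu, F. Shi, G. Chiribella and Q. Zhao, arXiv:2604.05508.

**Note on related work.** The closest results concern states of exactly zero energy. Ref. [14] identifies the ground space of the parent Hamiltonian for a class of tensors that includes the W, Dicke and domain-wall states. Ref. [10] describes the span of products of arbitrary matrices, and its "free blocks" are the qualitative counterpart of (7). Ref. [15] treats ground spaces as quotients by relations, as we do, and shows that windows which are too short can give unbounded degeneracy. Matrix product representations of frustration-free ground states go back to [16,17], and our passage from $h$ to a tensor is a tool of the same kind.

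On the spectral side, Refs. [3,4,17,19,20] establish, assume or test for a constant gap. Ref. [18] decides between gapped and gapless behavior for nearest-neighbor qubit chains. Ref. [21] proves a power-law error bound for each state that is determined by its marginals, with constants that depend on that state. Theorems 1 and 2 control the dependence on the chain length, including for chains whose gap closes arbitrarily fast, and Theorem 1 does so uniformly in the interaction.
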